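\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\renewcommand{\theenumii}{(\alph{enumii})}
\renewcommand{\labelenumii}{\theenumii}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\demo}{\hfill$\bullet$}
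\DeclareMathOperator{\sat}{sat}
\allowdisplaybreaks

\begin{document}
\title{\bf Distributed Safe Control of Multi-Agent Systems under Slater's Condition: Order-Optimal Tracking and Exact Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distributed implementation of a safe controller defined by a state-dependent network optimization problem with strongly convex costs and convex coupling constraints. The closed-loop optimality guarantees known to us require each agent's local problem to be feasible for every allocation of the constraints, which actuator limits rule out. We replace this requirement by Slater's condition for the network problem, and we do not assume that the optimizer is Lipschitz. Our controller is an explicit differential equation that solves no optimization problem online. From a strictly feasible initialization it never violates a constraint. On compact sets of states, for a large enough update rate $\kappa$ and a small enough smoothing parameter $\eps$, it tracks the centralized optimizer with error $O(v/(\sigma\kappa))+O(\eps)$ after a finite transient, where $v$ bounds the plant speed and $\sigma$ is the Slater margin. No controller that updates its allocation at rate at most $\kappa$ improves the order of the first term in the worst case. If the centralized closed loop has a strict Lyapunov function, the state converges exactly to the equilibrium, semiglobally, when $\eps\to0$ and $\kappa\to\infty$. A constant rate suffices under linear independence of the active constraints at the equilibrium, or under a finite-length condition on the centralized loop. An example shows that in general no bounded rate suffices.
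\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) turn safety requirements into inequalities on the control input. In a team, one inequality usually involves several agents. The best safe input then solves a network optimization problem that changes as the agents move. A distributed implementation divides each inequality among its participants and renegotiates this allocation online. It has to keep every share attainable and follow a moving optimum, without destroying the stability of the centralized design. This paper shows that strict feasibility of the network problem is enough for all three tasks, and determines how fast the negotiation must be.

\subsubsection*{Literature Review}
CBF-based programs~\cite{ames} can be decentralized with a fixed allocation, at a loss of optimality~\cite{wang}. Adaptive allocations that respect the constraints at all times appear in~\cite{tan22,cdc23,tan25,liu}. Our starting point is the work of Mestres, Nieto-Granda, and Cort\'es~\cite{source}, who analyze such a scheme in feedback with a nonlinear plant. Their main result~\cite[Proposition~V.3]{source} gives safety, approximate tracking of a regularized optimizer, and convergence of the state to a neighborhood of the origin. It assumes that the local problems are feasible for every allocation and are solved instantaneously, that their solutions and that of the regularized problem are Lipschitz, and that the algorithm starts near its optimum. The required timescale separation is not quantified. Feasibility conditions and explicit bounds for exact convergence are listed there as future work.

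Later results remove some of these restrictions. Cheng et al.~\cite{cheng} extend the singular perturbation approach to changing graphs. Tan et al.~\cite{tan25} obtain finite-time convergence for slowly varying quadratic programs whose local problems are strictly feasible for every allocation. Yong and Pati~\cite{yong} track a regularized optimizer with an explicit error bound when each agent's constraint matrix has full rank. Dynamic safety filters avoid the online solver, but either give up exact safety~\cite{dallanese} or use a tightened constraint and a fast filter~\cite{digregorio}.

The closest work is that of Li, De Carli, and Dimarogonas~\cite{li}. For quadratic programs with compact input sets, they place a logarithmic barrier on local feasibility margins. Under uniform strict feasibility of the network problem, they prove closed-loop feasibility for every positive gain, even with switching constraints. They prove near-optimality for a frozen state and leave optimality in closed loop open.

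Several of our tools are established. Barriers were used for static, always feasible resource allocation in~\cite{wu}, and for time-varying optimization in~\cite{fazlyab,sun}. The inverse barrier is classical~\cite{fiacco}, as is gradient domination~\cite{polyak}. Signed gradient flows are studied in~\cite{cortes}, and arc-length Lyapunov functions in~\cite{bhat}. Robinson~\cite{robinson} showed that Slater's condition does not make an optimizer Lipschitz; see also~\cite{allibhoy}. Our lower bounds use his mechanism.

\subsubsection*{Statement of Contributions}
We give a distributed controller for strongly convex costs and convex constraints, and analyze it in closed loop under Slater's condition (Theorem~\ref{thm:main}). It needs neither regularization nor an online solver, and may start at any point that satisfies the local constraints strictly.

Our first contribution is an explicit bound on the closed-loop tracking error, valid on compact sets of states above an explicit threshold on the update rate. This settles, for a different flow, the optimality question left open in~\cite{li}. Our second contribution is exact, semiglobal convergence to the equilibrium of the centralized loop, given a Lyapunov function for that loop and a vanishing smoothing parameter. We use an unbounded update rate in general, and a constant one under either of two conditions near the equilibrium. Our third contribution is a pair of lower bounds for all allocation-based controllers (Proposition~\ref{prop:lower}). They show that our tracking error has the optimal worst-case order and that the unbounded rate cannot always be avoided.

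We also prove feasibility at arbitrary gains for plants that grow at most linearly in the input. This property was first obtained in~\cite{li}. Our version allows nonlinear constraints and unbounded inputs, but not switching constraints.

\section{Preliminaries}

\subsubsection*{Notation}
We write $[N]=\{1,\dots,N\}$. The Euclidean and $1$-norms are $\norm{\cdot}$ and $\norm{\cdot}_1$, and $B_R$ is the closed ball of radius $R$ centered at the origin. The function $\sat(x)=\max\{-1,\min\{1,x\}\}$ acts entrywise on vectors. LICQ stands for linear independence of the gradients of the active constraints.

\subsubsection*{Control Barrier Functions}
If $\dot h\ge-\alpha h$ along a trajectory, then $h(t)\ge e^{-\alpha t}h(0)$, so the set $\{h>0\}$ is never left. For control-affine agents, this condition is an affine inequality in the inputs with one term per agent. Accordingly, we call a controller \emph{safe} if it satisfies the prescribed input inequalities at all times.

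\subsubsection*{Constraint Mismatch Variables}
Given a tree, attach a scalar $z_{ij}=-z_{ji}$ to each edge and let $y_i=\sum_j z_{ij}$, summing over the tree neighbors of $i$. The map $z\mapsto y$ is a linear bijection onto the vectors with zero sum. Hence numbers $g_i$ satisfy $\sum_i g_i<0$ if and only if $g_i+y_i<0$ for all $i$ and some $z$. This is an edge version of the mismatch variables of~\cite{cdc23,source}.

\subsubsection*{A Comparison Inequality}
Let $\eta$ be absolutely continuous on $[t_0,t]$, and suppose that $\dot\eta\le-\alpha<0$ almost everywhere on the set where $\eta>\bar\omega$. Considering the last time at which $\eta\le\bar\omega$, if there is one, gives
\begin{equation}\label{eq:comparison}
\eta(t)\le\max\{\eta(t_0)-\alpha(t-t_0),\ \bar\omega\}.
\end{equation}

\section{Problem Statement}

Consider $N$ agents that communicate over an undirected graph. Agent $i$ has dynamics $\dot\xi_i=F_i(\xi_i,u_i)$ with $F_i$ locally Lipschitz. We stack these as $\dot\xi=F(\xi,u)$ and let $\xi$ range over an open set $\Xc$. The centralized controller $u^*(\xi)$ is the solution of
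\begin{equation}\label{eq:problem}
\begin{aligned}
J(\xi)=\min_u\ & f(\xi,u):=\sum_{i=1}^N f_i(\xi,u_i)\\
\text{s.t. }\ & g^k(\xi,u):=\sum_{i\in I_k}g_i^k(\xi,u_i)\le0,\qquad k\in[p].
\end{aligned}
\end{equation}
The functions $f_i$ and $g_i^k$ involve only the states of agent $i$ and its neighbors. Each set $I_k$ induces a connected subgraph, in which we fix a spanning tree $\Tc_k$. Constraints with $|I_k|=1$ are called \emph{private} and include actuator limits. We write $\Lc(\xi,u,\lambda)=f+\sum_k\lambda^kg^k$ for the Lagrangian and $F^*(\xi)=F(\xi,u^*(\xi))$ for the centralized closed loop.

\begin{assumption}[Regularity and convexity]\label{as:reg}
The functions $f_i$ and $g_i^k$ are differentiable with locally Lipschitz gradients. Each $g_i^k(\xi,\cdot)$ is convex. The function $f(\xi,\cdot)$ is strongly convex, with a modulus bounded away from zero on compact subsets of $\Xc$.
\end{assumption}

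\begin{assumption}[Slater's condition]\label{as:slater}
For each $\xi\in\Xc$ there is $u$ with $g^k(\xi,u)<0$ for all $k\in[p]$.
\end{assumption}

Under these assumptions $u^*$ is continuous and $J$ is locally Lipschitz (Lemma~\ref{lem:sens} in the Appendix). However, $u^*$ need not be Lipschitz and its multipliers need not be unique. We seek a safe controller, based on communication between neighbors, that makes the tracking error $e=\norm{u-u^*(\xi)}$ small and inherits the convergence properties of $F^*$.

\section{Distributed Controller Design}

Introduce mismatch variables $z_{ij}^k$ on each tree $\Tc_k$, with sums $y_i^k$, and define the local slacks
\begin{equation}\label{eq:slack}
s_i^k=-g_i^k(\xi,u_i)-y_i^k,\qquad\text{so that}\qquad \sum_{i\in I_k}s_i^k=-g^k(\xi,u).
\end{equation}
The controller state is $w=(u,z)$, with one entry of $z$ per edge of each tree. Let $\Dc$ be the open set of pairs $(\xi,w)$ with $\xi\in\Xc$ and all slacks positive. We write $q=\dim u+\sum_k|I_k|$, which bounds both $\dim w$ and the number of slacks.

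There are three design parameters. The \emph{update rate} $\kappa(t)>0$ is continuous and nondecreasing. The \emph{smoothing parameter} $\eps(t)\in(0,1]$ is continuously differentiable and nonincreasing. The \emph{linear gain} $\nu\ge0$ is constant. With $\psi(x)=\kappa\sat(x/\eps)+\nu x$, the closed loop is
\begin{subequations}\label{eq:loop}
\begin{align}
\lambda_i^k&=\eps^4/(s_i^k)^2,\\
\dot u_i&=-\psi\Big(\nabla_{u_i}f_i+\sum_{k:\,i\in I_k}\lambda_i^k\nabla_{u_i}g_i^k\Big),\\
\dot z_{ij}^k&=-\psi(\lambda_i^k-\lambda_j^k),\\
\dot\xi_i&=F_i(\xi_i,u_i).
\end{align}
\end{subequations}
Besides states, neighbors exchange one price $\lambda_i^k$ per shared constraint, so the controller is \textbf{distributed}. Slack is transferred toward the agent with the higher price. If $\nu=0$, every entry of $w$ changes at rate at most $\kappa$.

The controller is the descent flow $\dot w=-\psi(\nabla_wH)$ of the function
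\begin{equation}\label{eq:H}
H(\xi,w,\eps)=f(\xi,u)+b,\qquad b=\sum_{k,i}\frac{\eps^4}{s_i^k}=\sum_{k,i}\lambda_i^ks_i^k=\eps^2\sum_{k,i}\sqrt{\lambda_i^k}.
\end{equation}
We use the inverse barrier because it is positive, so that decreasing $\eps$ can only decrease $H$. As a result, $\eps$ may decay arbitrarily fast.

\section{Analysis of the Controller: Safety, Tracking, and Stability}

Since $u^*$ may fail to be Lipschitz, we never differentiate it. We work instead with
\[
E=H(\xi,w,\eps)-J(\xi)>0,\qquad \eta=\sqrt E,\qquad \delta=\norm{\nabla_wH}_1 .
\]
Note that $\eta^2$ bounds the suboptimality $f(\xi,u)-J(\xi)$.

Fix a compact set $K\subset\Xc$ and a level $\bar E>0$. By Lemma~\ref{lem:sens} and compactness, we can choose the following positive constants.
\begin{itemize}
\item $\mu$ is a strong convexity modulus of $f(\xi,\cdot)$ for all $\xi\in K$.
\item $\sigma$ and $\Delta$ are such that some bounded map $\hat u$ on $K$ satisfies $g^k(\xi,\hat u(\xi))\le-\sigma$ for all $k$, and $f(\xi,\hat u(\xi))\le J(\xi)+\Delta$.
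\item $R$ is such that, for $\xi\in K$, the ball $B_R$ contains $\hat u(\xi)$ and every $u$ with $f(\xi,u)\le J(\xi)+\bar E$.
\item On $K\times B_R$, the number $v$ bounds $\norm F$, and $\ell\ge1$ bounds $\norm{\nabla_\xi f}$ and each sum $\sum_{i\in I_k}\norm{\nabla g_i^k}$ of full gradients.
\end{itemize}
From these we define
\begin{gather*}
c=\frac{\ell}{\sqrt{2\mu}},\qquad a_0=\frac{\Delta+\bar E}{\sigma},\qquad a_1=1+\frac{2R\ell}{\sigma},\qquad a_2=\max\Big\{\frac{qa_1}{2c^2},\frac{\sqrt{q(1+a_0)}}{c}\Big\},\\
a_3=a_2+2q,\qquad \beta_0=2\ell(1+a_0),\qquad\beta_1=\ell a_1,\\
\omega(t)=2c\Big(a_3\eps(t)+\frac{2\beta_0v}{\kappa(t)}\Big),\qquad T_*=\frac{8c\sqrt{\bar E}}{\kappa(0)} .
\end{gather*}
Given a multiplier $\lambda^*$ of~\eqref{eq:problem} at $\xi$, let $\Theta=\nabla_\xi H-\nabla_\xi\Lc(\xi,u^*,\lambda^*)$. This vector measures how fast the motion of the plant can increase $E$. The next lemma bounds both $\eta$ and $\Theta$ in terms of $\delta$, with constants that do not degenerate as $\eps\to0$.

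\begin{lemma}[Uniform gradient domination]\label{lem:key}
Let Assumptions~\ref{as:reg} and~\ref{as:slater} hold. Let $(\xi,w)\in\Dc$ and $\eps\in(0,1]$ satisfy $\xi\in K$ and $E\le\bar E$. Then $u\in B_R$, and
\begin{enumerate}
\item\label{k1} $e\le\sqrt{2/\mu}\,\eta$ and $\eta\le c(\delta+a_2\eps)$;
\item\label{k2} $\norm\Theta\le\beta_0+\beta_1\delta$;
\item\label{k3} if LICQ holds at $u^*(\xi')$ for all $\xi'$ in a compact set $K_1\subset K$, there is $\beta_2$, independent of $(\xi,w,\eps)$, such that $\norm\Theta\le\beta_2(\delta+\eps)$ whenever $\xi\in K_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the argument $\xi$. By~\eqref{eq:slack}, $u$ is feasible, so $f(u)-J\ge\mu e^2/2$. This gives the first inequality in~\ref{k1}, as well as $b\le E$ and $u\in B_R$.

Let $\bar\lambda^k=\min_{i\in I_k}\lambda_i^k$, and let $\delta^k$ be the sum of $|\lambda_i^k-\lambda_j^k|$ over the edges of $\Tc_k$. Then $\delta=\norm{\nabla_uH}_1+\sum_k\delta^k$ and $0\le\lambda_i^k-\bar\lambda^k\le\delta^k$. The gradients of $H$ and $\Lc(u,\bar\lambda)$ with respect to $(\xi,u)$ differ by $\sum_{k,i}(\lambda_i^k-\bar\lambda^k)\nabla g_i^k$. Therefore
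\begin{equation}\label{eq:resid}
\norm{\nabla_u\Lc(u,\bar\lambda)}\le\ell\delta,\qquad \norm{\nabla_\xi H-\nabla_\xi\Lc(u,\bar\lambda)}\le\ell\delta .
\end{equation}
By~\eqref{eq:slack} and~\eqref{eq:H}, $\Lc(u,\bar\lambda)=f(u)-\sum_{k,i}\bar\lambda^ks_i^k\ge f(u)-b$. Strong convexity now gives, for every $u'$,
\begin{equation}\label{eq:dual}
\Lc(u',\bar\lambda)\ge f(u)-b-\ell\delta\norm{u'-u}+\frac\mu2\norm{u'-u}^2 .
\end{equation}
Taking $u'=\hat u$ yields $\sigma\norm{\bar\lambda}_1\le\Delta+b+2R\ell\delta$, and hence
\begin{equation}\label{eq:mult}
\lambda_i^k\le\norm{\bar\lambda}_1+\delta\le a_0+a_1\delta .
\end{equation}
Taking $u'=u^*$ yields
\begin{equation}\label{eq:compl}
f(u)-J+\sum_k\bar\lambda^k|g^k(u^*)|\le b+\ell\delta e-\frac\mu2e^2\le b+c^2\delta^2 .
\end{equation}
Thus $E\le2b+c^2\delta^2$. Using~\eqref{eq:H}, \eqref{eq:mult}, and $\eps\le1$,
\[
2b\le\eps^2\sum_{k,i}(1+\lambda_i^k)\le q(1+a_0)\eps^2+qa_1\eps\delta\le c^2a_2^2\eps^2+2c^2a_2\eps\delta .
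\]
This proves~\ref{k1}.

By~\eqref{eq:resid} and~\eqref{eq:mult}, $\norm{\nabla_\xi H}\le\ell(1+a_0+a_1\delta)$. Moreover, $J\le\Lc(\hat u,\lambda^*)$ implies $\norm{\lambda^*}_1\le\Delta/\sigma\le a_0$, so $\norm{\nabla_\xi\Lc(u^*,\lambda^*)}\le\ell(1+a_0)$. Adding these bounds proves~\ref{k2}.

For~\ref{k3}, write $X\lesssim Y$ if $X\le CY$ with $C$ independent of $(\xi,w,\eps)$. By~\ref{k1}, $e\lesssim\min\{1,\delta+\eps\}$ and $b\le\sqrt{\bar E}\,\eta\lesssim\delta+\eps$. The full gradient of $\Lc(\cdot,\bar\lambda)$ is Lipschitz on $B_R$ with constant $\lesssim1+\norm{\bar\lambda}_1\lesssim1+\delta$, so
\begin{equation}\label{eq:shift}
\norm{\nabla\Lc(u,\bar\lambda)-\nabla\Lc(u^*,\bar\lambda)}\lesssim(1+\delta)e\lesssim\delta+\eps .
\end{equation}
Combining this with~\eqref{eq:resid} and $\nabla_u\Lc(u^*,\lambda^*)=0$, and using the first inequality in~\eqref{eq:compl}, we get
\begin{equation}\label{eq:two}
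\Big\lVert\sum_k(\bar\lambda^k-\lambda^{*k})\nabla_ug^k(u^*)\Big\rVert\lesssim\delta+\eps,\qquad \sum_k\bar\lambda^k|g^k(u^*)|\lesssim\delta+\eps .
\end{equation}
There is $\gamma_0>0$ such that $\norm{\sum_kx_k\nabla_ug^k(u^*)}\ge\gamma_0\norm x_1$ for all $\xi\in K_1$ and all $x$ supported on $\{k:g^k(u^*)>-\gamma_0\}$. Otherwise, by compactness and continuity of $u^*$, a limit of normalized counterexamples would violate LICQ. For indices outside this set, $\lambda^{*k}=0$ and the second bound in~\eqref{eq:two} gives $\bar\lambda^k\lesssim\delta+\eps$. The first bound then controls the remaining indices, so $\norm{\bar\lambda-\lambda^*}_1\lesssim\delta+\eps$. Together with~\eqref{eq:resid} and~\eqref{eq:shift}, this proves~\ref{k3}.
\end{proof}

We call $V$ a \emph{Lyapunov function for $F^*$ on $\Oc$} if $\Oc\subset\Xc$ is an open neighborhood of the origin, $V:\Oc\to\real$ is continuously differentiable and positive definite with compact sublevel sets, and $W:=-\nabla V^\top F^*$ is positive away from the origin. We say that $F^*$ satisfies the \emph{finite-length condition} if, on a neighborhood of the origin, some Lipschitz function $S$ satisfies
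\begin{equation}\label{eq:length}
\limsup_{\tau\downarrow0}\frac{S(\xi+\tau F^*(\xi))-S(\xi)}{\tau}\le-\norm{F^*(\xi)} .
\end{equation}

\begin{theorem}[Safety, tracking, and exact convergence]\label{thm:main}
Let Assumptions~\ref{as:reg} and~\ref{as:slater} hold. From each initial condition in $\Dc$, system~\eqref{eq:loop} has a unique maximal solution, and $g^k(\xi(t),u(t))<0$ along it for all $k$. Moreover:
\begin{enumerate}
\item\label{m1} \emph{(Feasibility at any gain.)} Suppose that $\nu>0$, and that for each compact $K\subset\Xc$ there is $C$ with $\norm{F(\xi,u)}\le C(1+\norm u)$ for all $\xi\in K$ and all feasible $u$. Then the solution cannot end in finite time while $\xi$ stays in a compact subset of $\Xc$.

\item\label{m2} \emph{(Tracking.)} Fix $K$ and $\bar E$, and suppose that
\begin{equation}\label{eq:threshold}
E(0)<\bar E,\qquad\kappa(0)\ge2\beta_1v,\qquad\omega(0)<\sqrt{\bar E}.
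\end{equation}
Then the solution cannot end in finite time while $\xi$ stays in $K$. If $\xi([0,t])\subset K$, then $\eta(t)\le\max\{\eta(0),\omega(0)\}$. If also $t\ge T_*$, then $\eta(t)\le\omega(t-T_*)$, and therefore
\begin{equation}\label{eq:track}
e(t)\le\frac{2\ell a_3}{\mu}\,\eps(t-T_*)+\frac{8\ell^2(\sigma+\Delta+\bar E)}{\mu}\,\frac{v}{\sigma\,\kappa(t-T_*)} .
\end{equation}
If, in addition, $K_1$ and $\beta_2$ are as in Lemma~\ref{lem:key}\ref{k3}, $\kappa(0)\ge2\beta_2v$, and $\xi([t-T_*,t])\subset K_1$, then $\eta(t)\le2c(a_3+1)\eps(t-T_*)$.

\item\label{m3} \emph{(Convergence.)} Let $V$ be a Lyapunov function for $F^*$ on $\Oc$, let $\Dc_0\subset\Dc$ be any compact set whose states $\xi$ lie in $\Oc$, and let $r_0>0$. There are $\kappa_*,\eps_*>0$ such that, if $\kappa(0)\ge\kappa_*$ and $\eps(0)\le\eps_*$, every solution from $\Dc_0$ exists for all time and eventually satisfies $\norm{\xi(t)}\le r_0$ and $e(t)\le r_0$. The thresholds can be chosen so that
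\[
\xi(t)\to0\qquad\text{and}\qquad e(t)\to0
\]
in each of the following cases:
\begin{enumerate}
\item $\eps(t)\to0$ and $\kappa(t)\to\infty$;
\item $\eps(t)\to0$, $\kappa$ is constant, and LICQ holds at $u^*(0)$ for $\xi=0$;
\item $\eps$ is integrable, $\kappa$ is constant, and $F^*$ satisfies the finite-length condition.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
The vector field is continuous in time and locally Lipschitz on $\Dc$, so there is a unique maximal solution in $\Dc$. It is strictly feasible by~\eqref{eq:slack}.

We will use the following continuation criterion: \emph{if $T<\infty$, and on $[0,T)$ the state $\xi$ stays in a compact subset of $\Xc$ and $H$ is bounded above, then the solution extends beyond $T$.} Indeed, $u$ and $b$ are then bounded, so the slacks $s_i^k\ge\eps(T)^4/b$ are bounded away from zero. By~\eqref{eq:slack} the slacks are also bounded above, so $y$ and hence $z$ are bounded. Thus $(\xi,w)$ stays in a compact subset of $\Dc$.

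\emph{Proof of~\ref{m1}.} Suppose that $\xi([0,T))\subset K$ with $T<\infty$, and let $C$ denote constants independent of $t\in[0,T)$. Take the map $\hat w=(\hat u,\hat z)$ of Lemma~\ref{lem:sens}. Its slacks $\hat s_i^k$ are at least some $\sigma'>0$ on $K$. Since $f$ and $-s_i^k$ are convex in $w$,
\[
\nabla_wH^\top(w-\hat w)\ge f(u)-f(\hat u)+\sum_{k,i}\lambda_i^k(\hat s_i^k-s_i^k)\ge\sigma'\norm\lambda_1-b-C\ge\frac{\sigma'}2\norm\lambda_1-C .
\]
The last step uses $b\le\sum_{k,i}(\lambda_i^k)^{1/2}\le\sigma'\norm\lambda_1/2+q/(2\sigma')$. Let $Z=1+\norm{w-\hat w(\xi)}^2$. The saturated part of $\dot w$ is bounded, and $\norm{\dot\xi}\le C(1+\norm u)\le C\sqrt Z$. Hence
\[
\dot Z\le-\nu\sigma'\norm\lambda_1+CZ .
\]
By Gr\"onwall's inequality, $w$ is bounded and $\int_0^T\norm\lambda_1\,dt<\infty$. Because $\nabla_wH^\top\dot w\le0$ and $\dot\eps\le0$, we have $\dot H\le\nabla_\xi H^\top\dot\xi\le C(1+\norm\lambda_1)$. So $H$ is bounded above, and the continuation criterion applies.

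\emph{Proof of~\ref{m2}.} The functions $E$ and $\eta$ are locally Lipschitz in time. For scalar $x$ we have $x\psi(x)\ge\kappa(|x|-\eps)$. Together with $\dot\eps\le0$ and~\eqref{eq:Jdot}, this gives, almost everywhere,
\begin{equation}\label{eq:Edot}
\dot E\le-\kappa(\delta-q\eps)+\norm\Theta\,\norm{\dot\xi}.
\end{equation}
While $\xi\in K$ and $E\le\bar E$, Lemma~\ref{lem:key} applies and $\beta_1\norm{\dot\xi}\le\beta_1v\le\kappa/2$. Thus $\dot E\le-\kappa\delta/2+\kappa q\eps+\beta_0\norm{\dot\xi}$. Substituting $\delta\ge\eta/c-a_2\eps$,
\begin{equation}\label{eq:diss}
\dot E\le-\frac{\kappa}{2c}\eta+\frac{\kappa a_3}{2}\eps+\beta_0\norm{\dot\xi}\le-\frac\kappa{4c}(2\eta-\omega).
\end{equation}
Since $\dot E=2\eta\dot\eta$, it follows that $\dot\eta\le-\kappa(0)/(8c)$ wherever $\eta\ge\omega$. The function $\omega$ is nonincreasing, so~\eqref{eq:comparison} gives
\[
\eta(t)\le\max\Big\{\eta(t_0)-\frac{\kappa(0)}{8c}(t-t_0),\ \omega(t_0)\Big\},\qquad 0\le t_0\le t .
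\]
With $t_0=0$, this and~\eqref{eq:threshold} show that $E$ cannot reach $\bar E$ while $\xi$ stays in $K$. The estimate therefore holds throughout, and the continuation criterion applies. With $t_0=t-T_*$ we get $\eta(t)\le\omega(t-T_*)$, and Lemma~\ref{lem:key}\ref{k1} gives~\eqref{eq:track}.

When $\xi\in K_1$, we may use Lemma~\ref{lem:key}\ref{k3} in~\eqref{eq:Edot} instead. This gives
\[
\dot E\le-\frac\kappa2\delta+\frac\kappa2(2q+1)\eps\le-\frac\kappa{4c}\big(2\eta-2c(a_3+1)\eps\big),
\]
and the same comparison on $[t-T_*,t]$ proves the last claim.

\emph{Proof of~\ref{m3}.} Let $\rho_0$ be the maximum of $V$ over $\Dc_0$, and set $K=\{V\le\rho_0+1\}$. Choose $\bar E$ larger than the maximum of $H(\xi,w,1)-J(\xi)$ over $\Dc_0$. Then $E(0)<\bar E$ for every value of $\eps(0)$. Let $M=\max_K\norm{\nabla V}$, and let $L>0$ be $\sqrt{2/\mu}$ times a Lipschitz constant of $F$ on $K\times B_R$. While $\xi\in K$ and $E\le\bar E$,
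\begin{equation}\label{eq:Vdot}
\norm{\dot\xi-F^*(\xi)}\le L\eta,\qquad \dot V\le-W+ML\eta .
\end{equation}
Choose $\rho_1\in(0,\rho_0+\frac12)$ so that $K_1=\{V\le\rho_1\}\subset B_{r_0}$. In case (b), decrease $\rho_1$ until LICQ holds on $K_1$, which is possible by continuity of $u^*$. In case (c), decrease it until $K_1$ lies in the neighborhood where~\eqref{eq:length} holds. Let $W_1>0$ be the minimum of $W$ over $\{\rho_1\le V\le\rho_0+1\}$. We require
\begin{equation}\label{eq:gains}
\kappa(0)\ge\max\big\{2\beta_1v,\ 16cMv\sqrt{\bar E}\big\},\qquad
\omega(0)<\min\Big\{\sqrt{\bar E},\ \frac{W_1}{2ML},\ r_0\sqrt{\mu/2}\Big\}.
\end{equation}
These conditions hold when $\kappa(0)$ is large and $\eps(0)$ is small.

Part~\ref{m2} applies while $\xi\in K$. On $[0,T_*]$ we have $V\le\rho_0+MvT_*\le\rho_0+\frac12$. After $T_*$ we have $\eta\le\omega(0)$, so~\eqref{eq:Vdot} gives $\dot V\le-W_1/2$ whenever $V\ge\rho_1$. Hence $\xi$ never reaches the boundary of $K$, and the solution exists for all time. The state enters $K_1$ in finite time and remains there, and $e\le r_0$ after $T_*$. If $\eta\to0$, the same argument applies eventually with every smaller $\rho_1$, so $\xi\to0$. It remains to prove that $\eta\to0$ in each case.

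In case (a), $\omega\to0$. In case (b), we also require $\kappa\ge2\beta_2v$ and use the last claim of~\ref{m2}.

In case (c), let $L_S$ be a Lipschitz constant of $S$, and also require $\kappa\ge4c\beta_0L(1+2L_S)$. Once $\xi\in K_1$, inequalities~\eqref{eq:length} and~\eqref{eq:Vdot} give $\dot S\le-\norm{F^*}+L_SL\eta$ almost everywhere, and $\norm{\dot\xi}\le\norm{F^*}+L\eta$. By the first inequality in~\eqref{eq:diss}, the function $U=2\beta_0S+E$ satisfies
\begin{equation}\label{eq:U}
\dot U\le-\beta_0\norm{F^*(\xi)}-\frac\kappa{4c}\eta+\frac{\kappa a_3}2\eps .
\end{equation}
Since $U$ is bounded below and $\eps$ is integrable, $U$ converges, and $\norm{F^*(\xi)}$ and $\eta$ are integrable. Then $\dot\xi$ is integrable, so $\xi$ converges. Consequently $E=U-2\beta_0S$ converges, and its limit is zero because $\eta$ is integrable.
\end{proof}

\begin{remark}[Comparison of hypotheses]
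Suppose that each local problem is feasible for every allocation, as in~\cite[Assumption~3]{source}. Then each agent has an input that satisfies its private constraints and makes its terms in all coupling constraints at most $-1$. If the private constraints are strictly feasible, a small convex perturbation of these inputs is a Slater point. Apart from this strictness and the local uniformity of the convexity modulus, our two assumptions therefore follow from those of~\cite{source}. The converse fails, since an agent with bounded inputs cannot meet every allocation. Our stability hypothesis concerns the original optimizer rather than a regularized one. The growth condition in~\ref{m1} holds for control-affine plants and for bounded inputs, and is not needed in~\ref{m2} or~\ref{m3}. \demo
\end{remark}

\begin{remark}[Exponentially stable loops]
Suppose that, near the origin, $V$ is bounded above and below by positive multiples of $\norm\xi^2$, $W$ is bounded below by such a multiple, and $\norm{\nabla V}+\norm{F^*}=O(\norm\xi)$. Then a large multiple $S$ of $\sqrt V$ satisfies~\eqref{eq:length}, even with an additional term $-\alpha S$ on the right for some $\alpha>0$. Using $\eta\ge E/\sqrt{\bar E}$, inequality~\eqref{eq:U} improves to $\dot U\le-\alpha'U+\kappa a_3\eps/2$ with $\alpha'>0$. A constant rate $\kappa$ and an exponentially decaying $\eps$ thus give exponential convergence of $\xi$ and $e$. \demo
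\end{remark}

\begin{remark}[Distributed initialization]
A point of $\Dc$ can be computed offline in any prescribed time $T$. Fix $\xi\in\Xc$ and any $w$. Replace $g_i^k$ by $g_i^k-\chi_i^k$, where agent $i$ picks $\chi_i^k(0)\ge0$ large enough to make its slack positive. Regard $\chi$ as the plant state, with $\dot\chi=-\chi(0)/T$, and run~\eqref{eq:loop} with $\nu>0$. Slater's condition holds on an open set containing all $\chi\ge0$. By Theorem~\ref{thm:main}\ref{m1} the solution exists on $[0,T]$, and $(\xi,w(T))\in\Dc$. \demo
\end{remark}

\section{Examples and Performance Limits}

\subsection{Safe Navigation}

Consider driftless agents $\dot\xi_i=G_i(\xi_i)u_i$ with $G_i$ bounded, such as the unicycles of~\cite{source}. Encode obstacle and collision avoidance by barrier functions $h^k$ of the states of the agents in $I_k$, and set
\[
g_i^k=-(\nabla_{\xi_i}h^k)^\top G_iu_i-\alpha h^k/|I_k|,\qquad\alpha>0 .
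\]
Add the actuator limits $\norm{u_i}^2\le u_{\max}^2$, with $u_{\max}>0$, and let $\Xc=\{\xi:h^k(\xi)>0\text{ for all }k\}$.

\begin{corollary}[Navigation with actuator limits]
If these data satisfy Assumption~\ref{as:reg}, then they satisfy Assumption~\ref{as:slater}. For every $\xi(0)\in\Xc$, every $\nu>0$, and every choice of $\kappa$ and $\eps$, the solution with $w(0)=0$ exists for all time and remains in $\Xc$.
\end{corollary}

\begin{proof}
At $w=0$ all slacks are positive on $\Xc$. Along the solution, $\dot\xi$ is bounded and $h^k(\xi(t))\ge e^{-\alpha t}h^k(\xi(0))$. On bounded time intervals, $\xi$ therefore stays in a compact subset of $\Xc$, and Theorem~\ref{thm:main}\ref{m1} applies.
\end{proof}

The controller of~\cite{source} can lose feasibility on such problems however fast it runs, even without actuator limits.

\begin{example}[Timescale separation does not ensure feasibility]
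Take three scalar integrators with $h^1=\xi_2-\xi_1-1$, $h^2=\xi_3-\xi_2-1$, $\alpha=1$, and cost $\frac12\norm{u-(3,0,-3)}^2$. The local constraints of agent $2$ are $-u_2-h^1/2+y_2^1\le0$ and $u_2-h^2/2+y_2^2\le0$. They are compatible only if
\[
y_2^1+y_2^2\le(h^1+h^2)/2 .
\]
At $h^1=h^2=1$ the optimum is $u^*=(1,0,-1)$, with $y_2^1=y_2^2=\frac12$. This is also the optimum for any regularization weight $\epsilon\le1$ in~\cite{source}: by symmetry, that problem reduces to minimizing $(y-\frac52)^2+\epsilon y^2$ over $y\le\frac12$. Start the saddle-point dynamics of~\cite{source} at their equilibrium for this state. The displayed inequality then holds with equality. Its left side has derivative $0$, while its right side has derivative $(u_3-u_1)/2=-1$. The local problem of agent $2$ immediately becomes infeasible, for every value of the timescale parameter. \demo
\end{example}

\subsection{Lower Bounds}

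An \emph{allocation controller of rate $\kappa$}, with $\kappa$ constant, is any rule that produces locally bounded measurable inputs $u$ and mismatch variables $z$ such that all slacks~\eqref{eq:slack} are nonnegative and each entry of $z$ is $\kappa$-Lipschitz in time. It may use global information, anticipate the future, and solve local problems exactly. System~\eqref{eq:loop} with $\nu=0$ and constant $\kappa$ is one such controller.

\begin{proposition}[Limits of rate-bounded allocation]\label{prop:lower}
There are two-agent problems with polynomial costs and constraints, satisfying Assumptions~\ref{as:reg} and~\ref{as:slater} at all states, with the following properties.
\begin{enumerate}
\item\label{l1} For each $\sigma\in(0,1]$ and $v>0$, one such problem has a compact invariant set $K$ with Slater margin $\sigma$ and speed bound $v$, on which $\mu,\Delta,R,\ell$ are independent of $\sigma$ and $v$. For every $\kappa\ge v/(4\sigma)$, there is an initial state in $K$ from which every allocation controller of rate $\kappa$ has
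\[
\limsup_{t\to\infty}e(t)\ge\frac{v}{32\,\sigma\kappa}.
\]
\item\label{l2} For another such problem, $\norm\xi^2$ is a global Lyapunov function for $F^*$, but no allocation controller of finite rate achieves $\xi(t)\to0$ from any $\xi(0)\neq0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Agent $1$ has state $x$ and input $u_1=(u_a,u_b,u_c)$. Agent $2$ has a scalar input $u_0$ and no state. For functions $\gamma,\theta$ of $x$ specified below, consider
\begin{align*}
\min\ &\tfrac12(u_a^2+u_c^2)+\tfrac14(u_b^2+u_0^2)\\
\text{s.t. }\ &\sigma(1-u_c)\le0,\quad \sigma(1+\theta-u_c-\gamma u_a)\le0,\quad u_a-u_0\le0,\quad u_0-u_b\le0 .
\end{align*}
The first two constraints are private. In the last two, each agent's term is the one containing its own input. Slater's condition holds at every state, as one sees by taking $u_c$ large, and $\mu=\frac12$.

For $\gamma\ge0$, the optimum has $u_a=u_0=u_b=:a^*\ge0$, where $(a^*,u_c)$ minimizes $a^2+u_c^2/2$ subject to $u_c\ge1$ and $u_c+\gamma a\ge1+\theta$. Hence
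\begin{equation}\label{eq:astar}
a^*=0\quad\text{if }\theta\le0,\qquad\qquad a^*=\frac{\gamma(1+\theta)}{2+\gamma^2}\ge\frac\gamma2\quad\text{if }\theta\ge\frac{\gamma^2}2 .
\end{equation}
Under an allocation controller of rate $\kappa$, the mismatch variable of the third constraint provides a $\kappa$-Lipschitz signal $\zeta$ with $u_a\le\zeta\le u_0\le u_b$. Writing $e_1=\norm{u_1-u_1^*}\le e$, we obtain
\begin{equation}\label{eq:zeta}
|\zeta-a^*|\le e_1 .
\end{equation}

\emph{Proof of~\ref{l1}.} Let $\gamma=x_1$, $\theta=x_2/\sigma$, and $\dot x=(v/\sigma)(0,x_3,-x_2)$. On the invariant set $K=\{0\le x_1\le1,\ x_2^2+x_3^2\le\sigma^2\}$ the speed is at most $v$, and the input $(u_a,u_0,u_b,u_c)=(0,1,2,3)$ has margin $\sigma$. The cost of this input and the gradients on $K\times B_R$ are bounded independently of $\sigma$ and $v$.

Start at $x=(\gamma,0,\sigma)$ with $\gamma=v/(4\sigma\kappa)\le1$, so that $\theta=\sin(vt/\sigma)$. In each period, $\theta$ rises from $0$ to $\gamma^2/2$ within time $\sigma\gamma^2/v$. During this time $a^*$ increases by $\gamma/2$, while $\zeta$ moves by at most $\kappa\sigma\gamma^2/v=\gamma/4$. By~\eqref{eq:zeta}, $e\ge\gamma/8$ at one of the two endpoints.

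\emph{Proof of~\ref{l2}.} Let $\sigma=1$, $x\in\real^2$, $r=\norm x$, $\gamma=r^2$, and $\theta=x_2$. Define $\Pi=\frac12\norm{u_1}^2-J(x)$, which is locally Lipschitz by Lemma~\ref{lem:sens} and vanishes at $u_1^*$. Replacing $u_0$ by $u_b$ in a feasible input gives a feasible input of cost $J+\Pi$. Thus $\Pi\ge e_1^2/4$ for feasible inputs. Take the plant
\[
\dot x=(-x_2,x_1)+(\Pi-r^8)\,x .
\]
The polar angle advances at unit speed, and $\frac d{dt}\log r=\Pi-r^8$. Under $u^*$ we have $\dot r=-r^9$, so $r^2$ is a global Lyapunov function.

Suppose that an allocation controller of rate $\kappa$ achieves $r\to0$ from $r(0)>0$. Then $r$ is always positive. Consider a late revolution $[t_0-\pi/2,t_0+3\pi/2]$, where the angle at $t_0$ is zero, and let $\rho=r(t_0-\pi/2)$. We claim that $r(t_0+3\pi/2)\ge\rho$. Applied to all late revolutions, this contradicts $r\to0$.

Since $\frac d{dt}\log r\ge-r^8$, the radius cannot halve during a late revolution. The claim therefore holds if $r$ exceeds $2\rho$ at some point, and we may assume $\rho/2\le r\le2\rho$ throughout. By~\eqref{eq:astar}, $a^*=0$ on $[t_0-\pi/2,t_0]$. On $[t_0+8\rho^3,t_0+\pi/2]$ we have $\sin(t-t_0)\ge4\rho^3\ge r^3/2$, so $\theta\ge\gamma^2/2$ and $a^*\ge\rho^2/8$.

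Let $0\le\tau\le\rho^2/(64\kappa)$. For small $\rho$, the signal $\zeta$ changes by at most $\kappa(8\rho^3+2\tau)\le\rho^2/16$ between the times $t_0-\tau$ and $t_0+8\rho^3+\tau$. By~\eqref{eq:zeta},
\[
e_1(t_0-\tau)+e_1(t_0+8\rho^3+\tau)\ge\rho^2/16 .
\]
Squaring and integrating in $\tau$ shows that the integral of $\Pi$ over the revolution is at least $2^{-17}\rho^6/\kappa$. For small $\rho$ this exceeds $2\pi(2\rho)^8$, which bounds the integral of $r^8$. The claim follows.
\end{proof}

With $\nu=0$, constant $\kappa$, and $\eps\to0$, the bound~\eqref{eq:track} matches Proposition~\ref{prop:lower}\ref{l1} up to a factor independent of $v$, $\sigma$, and $\kappa$, whenever~\eqref{eq:threshold} holds. Solving the local problems exactly therefore cannot improve the worst-case order. Proposition~\ref{prop:lower}\ref{l2} shows that the conditions in cases (b) and (c) of Theorem~\ref{thm:main}\ref{m3} cannot simply be dropped. Case (a) still applies to that plant.

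\section{Conclusions}

For strongly convex network problems that satisfy Slater's condition, an explicit distributed controller is safe, tracks the centralized optimizer with the best worst-case order permitted by its update rate, and, with suitable gains, recovers exact convergence of the centralized loop. The results are theoretical and assume continuous communication, exact states, and a fixed set of constraints. Exactness requires $\eps\to0$, which makes the equations increasingly stiff even when the update rate is bounded. A constant $\eps$ avoids this growth at the price of an $O(\eps)$ error. We have not analyzed sampled or noisy implementations, and we do not address the deadlocks that the centralized controller itself may have. Sampled communication and the switching constraints of~\cite{li,cheng} are natural next steps.

\appendix
\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

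The following facts are standard in parametric optimization. We include a proof for completeness.

\begin{lemma}[Sensitivity of the network problem]\label{lem:sens}
Under Assumptions~\ref{as:reg} and~\ref{as:slater}, there is a smooth map $\hat w=(\hat u,\hat z)$ on $\Xc$ with $(\xi,\hat w(\xi))\in\Dc$ for all $\xi$. The function $J$ is locally Lipschitz and $u^*$ is continuous. Along any continuously differentiable curve in $\Xc$, for almost every $t$ and every multiplier $\lambda^*$ at $\xi(t)$,
\begin{equation}\label{eq:Jdot}
\frac d{dt}J(\xi(t))\ge\nabla_\xi\Lc(\xi,u^*(\xi),\lambda^*)^\top\dot\xi .
\end{equation}
\end{lemma}

\begin{proof}
At each $\xi$, a Slater point and suitable mismatch variables give a vector $w$ with positive slacks. These remain positive at nearby states. Since the slacks are concave in $w$, a smooth partition of unity combines such vectors into $\hat w$.

On a closed ball contained in $\Xc$, the input $\hat u$ satisfies the constraints with a uniform margin $\sigma>0$. Strong convexity and $J\le f(\xi,\hat u)$ bound $u^*$ on this ball. Multipliers exist by Slater's condition and satisfy $\sigma\norm{\lambda^*}_1\le f(\xi,\hat u)-J$, so they are bounded as well. Let $\xi,\xi'$ lie in the ball, and let $\lambda^*$ be a multiplier at $\xi$. Feasibility of $u^*(\xi')$ and the identity $J(\xi)=\min_u\Lc(\xi,u,\lambda^*)$ give
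\begin{equation}\label{eq:Jdiff}
J(\xi')-J(\xi)\ge\Lc(\xi',u^*(\xi'),\lambda^*)-\Lc(\xi,u^*(\xi'),\lambda^*).
\end{equation}
The right side is at least $-C\norm{\xi'-\xi}$. Exchanging $\xi$ and $\xi'$ shows that $J$ is Lipschitz on the ball. As $\xi'\to\xi$, every limit point of $u^*(\xi')$ is feasible at $\xi$ with cost $J(\xi)$, and hence equals $u^*(\xi)$. Thus $u^*$ is continuous. Finally, at a time where $J(\xi(\cdot))$ is differentiable, take $\xi'=\xi(t+\tau)$ in~\eqref{eq:Jdiff}, divide by $\tau$, and let $\tau\downarrow0$ to obtain~\eqref{eq:Jdot}.
\end{proof}

\end{document}
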